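# Screening from outside the block: a phase transition in the sampling proportion for compressed differential correlation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed spectral screening looks for a module of differentially correlated genes after computing only a random proportion $\rho$ of the entries of a difference of two sample covariance matrices. We ask whether the module can be found when none of its own entries is computed, so that every observed number has mean zero. We show that it can. We study two Gaussian samples of comparable sizes $n_1\le n_2=O(\sqrt p)$ on $p$ genes. The genes are independent, except that $m$ of them have a common weak correlation $\theta$ in the first sample, with $n_1\theta$ and $p/m$ growing polynomially. The statistical limit of screening jumps at
$$\rho_c=(n_1+n_1^2/n_2)/p.$$
At any fixed factor above $\rho_c$, the module is recovered exactly at the same order of signal as from the raw data, even if its own entries are erased. At any fixed factor below $\rho_c$, every procedure needs $\theta^2$ to be larger by a factor of order at least $p/n_1$ to find a positive fraction of the module. We also determine the order of the critical correlation for smaller $\rho$, outside a logarithmic window. The procedures attaining these limits use exhaustive search.

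## 1 Introduction

### 1.1 Differential correlation analysis from sampled entries

Differential co-expression analysis compares how genes vary together in two groups of subjects. With tens of thousands of genes, forming the two correlation matrices is already costly. Li, Tang and Chatrath (2021) therefore compute each entry of the sample difference $\hat D$ independently with probability $\rho$, and rank the genes by the leading eigenvectors of the zero-filled matrix. They recommend $\rho>2(n_1+n_2)/(p+1)$, so that there are as many computed entries as numbers in the raw data. Their guarantee treats everything outside the differential block as noise. It requires the nonzero eigenvalues of the population difference to be of order at least $\sqrt{p(n_1+n_2)/\rho}$.

With the raw data, locating a correlated block is a sparse principal component problem, whose statistical limits are known (Amini and Wainwright, 2009). Lee, Song and Honorio (2022) give sufficient conditions for support recovery from an incomplete noisy matrix.

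The closest work on subsampled Gram matrices is that of Zarrouk et al. (2020) and Couillet, Chatelain and Le Bihan (2021). They compute the limiting eigenvectors for delocalized spikes, with fixed $\rho$ and proportional dimensions. In our notation, they find a performance plateau followed by a collapse at $\rho$ of order $n/p$. These results concern one estimator and exclude sparse modules.

Brennan, Bresler and Huang (2021) determine when a masked Wishart matrix can be distinguished from independent noise. Mao and Zhang (2024) and Mao, Wu and Xu (2026) study the recovery of latent inner products up to constant factors. Cavaliere et al. (2025) analyze the sampling of a growing-rank Gram matrix by the replica method. None of these works treats a sparse correlated block.

### 1.2 Motivating question and main findings

Suppose the module has $m$ genes and $\rho m^2\to0$. Then, with high probability, no entry of the differential block is computed. If the entries of $\hat D$ had independent noise, the module would be invisible. But they are inner products of the same data vectors. *How much do the entries outside the block reveal about the block?* We have not found this question in the literature.

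Write $n=n_1$, let $d=\rho p$ be the typical number of computed entries per gene, and put $d_c=n_1+n_1^2/n_2$. Under the Gaussian model and growth conditions of Section 4, the module can be recovered when $\phi\,mn\theta^2\gg\log p$, and cannot be located at all when $\phi\,mn\theta^2\ll\log p$. The efficiency $\phi$ is as follows, for any fixed $\epsilon\in(0,1)$.

| Regime | Conditions | $\phi$ |
|---|---|---|
| A | $d\ge(1+\epsilon)d_c$ | $1$ |
| B | $d\le(1-\epsilon)d_c$, and either $d\ge\epsilon d_c$ or $\rho m\gg\log p$ | $\rho$ |
| C | $d\le(1-\epsilon)d_c$ and $\rho m\to0$ | $\rho d/n$ |

Regimes B and C agree up to constants where they overlap. The raw data have efficiency $1$. Thus compression costs only a constant factor above $d_c$, and a factor of order $p/n$ just below it.

The main difficulty is the lower bound. The observed entries are exact inner products, so revealing a few additional genes can give infinite information. We combine a Brascamp–Lieb inequality with an entropy recursion that contracts for every $d\le(1-\epsilon)d_c$. The recursion is in the spirit of information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020). The bound of an information by a squared correlation times an information cost is related to Hadar et al. (2019).

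**Organization of the paper.** Section 2 describes the model and the procedure, and Section 3 discusses their practical meaning. Section 4 states the theorems, and Section 5 lists their limitations. Proofs are in the appendix.

## 2 Methodology

**Notations.** We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|$ for spectral norm, and $\circ$ for the entrywise product. Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,C>0$ depend only on $\epsilon$ and the constants in Assumption 2.

### 2.1 The compressed matrix

Let $X_1\in\mathbb R^{n_1\times p}$ and $X_2\in\mathbb R^{n_2\times p}$ be independent, with independent rows from $N(0,\Sigma_1)$ and $N(0,I)$ respectively. For an unknown set $\mathcal G$ of size $m$, the matrix $\Sigma_1$ has unit diagonal, entries $\theta$ between distinct genes of $\mathcal G$, and zeros elsewhere. Genes outside $\mathcal G$ are called null. Put
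$$\hat D=X_1^TX_1/n_1-X_2^TX_2/n_2.$$
Let $\Omega$ be the adjacency matrix of an independent Erdős–Rényi graph with edge probability $\rho$, and let $\partial j$ be the neighborhood of $j$. We observe $\Omega$ and $\Omega\circ\hat D$. All scalar parameters are known.

Stack the $j$th columns of $X_1$ and $X_2$ into $x_j\in\mathbb R^{n_1+n_2}$, and set
$$A=\frac{\operatorname{diag}(I_{n_1}/n_1,\,-I_{n_2}/n_2)}{\sqrt{1/n_1+1/n_2}},\qquad Y_{jk}=x_j^TAx_k.$$
Then $Y$ is a known multiple of $\hat D$. Moreover $\operatorname{tr}A^2=1$, and $a:=\|A\|$ satisfies $a^2=1/d_c$. We may write
$$x_j=g_j\quad(j\notin\mathcal G),\qquad x_j=\sqrt\theta\,z+\Gamma^{1/2}g_j\quad(j\in\mathcal G).$$
Here the $g_j$ are independent standard Gaussian vectors, $z\sim N(0,I_{n_1})\oplus0$ is independent of them, and $\Gamma=\operatorname{diag}((1-\theta)I_{n_1},I_{n_2})$.

### 2.2 Screening from outside the block

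Given $z$, the row of each module gene has mean $\sqrt\theta\,w$ off the diagonal, where $w_k=x_k^TAz$. Module genes therefore share a pattern across the null genes. We estimate this pattern from half of a candidate module and test it on the other half.

When $d>d_c$, the top $n_1$ eigenvectors of the compressed matrix of null genes capture a fixed proportion of $w$. Projecting on them reduces the dimension of the noise from $p$ to $n_1$.

**Algorithm 1 (Cross-checked screening).** For every $H\subset[p]$ of size $m$, split $H$ by index order into parts of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. For both orderings $(S,T)$ of the two parts, do the following.

1. Form a template $t\in\mathbb R^p$ of one of the following types, using the same type throughout.
   - *Direct:* $t$ is the indicator vector of $S$.
   - *Plain* or *spectral:* let $y=\sum_{i\in S}(\Omega\circ Y)_{H^c,i}$. For the plain type let $F=I$. For the spectral type let $F$ project on the eigenvectors of the $n_1$ largest eigenvalues of $(\Omega\circ Y)_{H^c,H^c}$. Put $t^\circ=\sqrt p\,Fy/|Fy|$, extended by zero on $H$. Obtain $t$ by setting to zero the coordinates of $t^\circ$ whose absolute value exceeds $\sqrt{d/\log p}$.
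2. For $j\in T$, compute $s_j=\sum_{k\in\partial j}t_kY_{jk}\big/|t_{\partial j}|$, where $t_{\partial j}$ is the restriction of $t$ to $\partial j$. We use the convention $0/0=0$.

Accept $H$ if all its $m$ scores exceed
$$\tau=C_1\sqrt{(1+\rho m\theta)\log p},$$
where $C_1$ is a sufficiently large constant. Return the accepted set if it is unique, and an arbitrary set of size $m$ otherwise.

## 3 Practical considerations: sampling proportion and computation

**Sampling proportion.** Since $d_c\le n_1+n_2$, the critical proportion is asymptotically at most half of the recommended one, with equality for balanced samples. Adding control subjects lowers $d_c$, whereas it raises the parameter count. For the sample sizes $139$ and $254$ of the glioblastoma study of Li, Tang and Chatrath, the two formulas give about $215$ and $786$ entries per gene. This comparison is only illustrative, since those data do not follow our model.

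**Computation.** Algorithm 1 examines $\binom pm$ sets, so it runs in polynomial time only for bounded $m$. Its purpose is to establish what the compressed matrix contains. For growing $m$, even the raw-data limit is believed to be computationally hard to attain (Berthet and Rigollet, 2013).

## 4 Theoretical properties

**Assumption 1.** The observations follow the model of Section 2.1, with $\mathcal G$ uniform among sets of size $m$.

**Assumption 2.** For fixed $c_0,C_0>0$,
$$n=n_1\le n_2\le C_0n,\qquad n\le C_0\sqrt p,\qquad 2\le m\le p^{1-c_0},\qquad p^{c_0}/n\le\theta\le1/\log p.$$

All estimators return a set of size $m$. We say that *screening is impossible* if $\sup_{\hat{\mathcal G}}\mathbb E|\hat{\mathcal G}\cap\mathcal G|/m\to0$.

**Theorem 1 (Limits of compressed screening).** Under Assumptions 1 and 2, suppose that one of the regimes A, B, C holds, with efficiency $\phi$.

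- If $\phi\,mn\theta^2/\log p\to\infty$, some estimator equals $\mathcal G$ w.h.p.
- If $\phi\,mn\theta^2/\log p\to0$, screening is impossible.

The two directions are given more precisely by the next two theorems.

**Theorem 2 (Strong consistency).** Under Assumptions 1 and 2, Algorithm 1 returns $\mathcal G$ w.h.p. in each of the following cases.

1. The template is spectral, $d=(1+\epsilon)d_c$, and $mn\theta^2\gg\log p$.
2. The template is plain, $d\le2d_c$, and $\min(d\theta,\rho md\theta^2)\gg\log p$.
3. The template is direct, $d\le2d_c$, and $\min(\rho m,\rho mn\theta^2)\gg\log p$.

In cases 1 and 2, this remains true if all entries in $\mathcal G\times\mathcal G$ are replaced by zero.

**Theorem 3 (Impossibility).** Under Assumptions 1 and 2, screening is impossible in each of the following cases.

1. $mn\theta^2\ll\log p$, even if $X_1$ and $X_2$ are observed.
2. $d\le(1-\epsilon)d_c$ and $\rho mn\theta^2\ll\log p$.
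3. $d\le(1-\epsilon)d_c$, $\rho m\to0$, and $\rho md\theta^2\ll\log p$.

Two special cases show the size of the jump.

First, let $n_1=n_2=p^{0.4}$ and $m=p^{0.25}$. For $\rho$ of order $n/p$, w.h.p. no entry of the block is computed. The critical correlation is nevertheless of order
$$p^{-0.325}\sqrt{\log p}\ \ \text{at }\rho=2.02\,n/p,\qquad p^{-0.025}\sqrt{\log p}\ \ \text{at }\rho=1.98\,n/p.$$

Second, let $m$ be fixed and $\theta\gg\sqrt{\log p/n}$, still under Assumption 2. The module is then recovered in polynomial time for $\rho\ge(1+\epsilon)\rho_c$. Screening is impossible for $\rho\le(1-\epsilon)\rho_c$.

## 5 Discussion

In this model, the entries outside the differential block carry recoverable information about it. Above $\rho_c$, they are as useful for screening as the raw data, up to a constant factor in the signal.

The location $\rho_c$ is sharp, but the critical correlation is determined only up to constants. Theorem 1 omits the window $d\sim d_c$. It also omits the case where $d=o(n)$ and $\rho m$ lies between a constant and $\log p$. The lower bound uses $n=O(\sqrt p)$ to control the number of common neighbors of two genes, and we do not know whether this restriction is needed.

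Dependent background genes, a module in the larger sample, and empirically standardized or rank-based correlations are not covered. It would also be useful to have a fast procedure for growing modules with $n\theta^2\gg\log p$.

## Appendix A. Proofs

We write $X_B$ for the matrix with rows $x_k^T$, $k\in B$. Note that $n\le d_c\le2n$. The auxiliary lemmas are stated and proved at the end.

### Proof of Theorem 1

In regime A, discard entries at random until $d=(1+\epsilon)d_c$, and use case 1 of Theorems 2 and 3.

In regime B, the lower bound is case 2 of Theorem 3. The upper bound is case 3 of Theorem 2 if $\rho m\gg\log p$. It is case 2 if $d\ge\epsilon d_c$, since then $d\theta\ge\epsilon p^{c_0}$.

In regime C, use case 3 of Theorem 3 and case 2 of Theorem 2. Here $d\theta\ge\rho md\theta^2$ for large $p$. ∎

### Proof of Theorem 2

Fix $\mathcal G$.

**Step 1: no wrong set is accepted.** W.h.p., every $j$ satisfies $|\partial j|\le Cn$ and $|\partial j\cap\mathcal G|\le C(\rho m+\log p)$. The matrix $X_{\partial j}$ is the sum of $\sqrt\theta\,\mathbf 1_{\partial j\cap\mathcal G}z^T$ and a matrix with independent centered Gaussian entries of variance at most one. Since $\theta\log p\le1$, the event
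$$\mathcal E=\Big\{\max_j\|X_{\partial j}A\|\le\Lambda\Big\},\qquad \Lambda=C\sqrt{1+\rho m\theta},$$
holds w.h.p.

Suppose that $H$ contains $r\ge1$ null genes. One of its parts, $T$, contains a set $T_0$ of at least $r/2$ of them. Condition on $\Omega$ and on all $x_k$ with $k\notin T_0$. The template used for $T$ is then fixed and vanishes on $T$. The scores $s_j$, $j\in T_0$, are independent centered Gaussians with standard deviations at most $\|X_{\partial j\setminus T}A\|$. These norms are fixed by the conditioning, and are at most $\Lambda$ on $\mathcal E$. For large $C_1$ it follows that
$$\mathbb P(H\text{ accepted},\ \mathcal E)\le\exp\!\big(-r\tau^2/(4\Lambda^2)\big)\le p^{-3r}.$$
There are at most $p^{2r}$ such sets, so w.h.p. none is accepted. This argument is unchanged if the entries in $\mathcal G\times\mathcal G$ are erased.

**Step 2: the scores of the module.** Let $H=\mathcal G$ and $j\in T$. Then
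$$s_j=\mu_j+\zeta_j,\qquad \mu_j=\sqrt\theta\,\frac{\sum_{k\in\partial j}t_kw_k}{|t_{\partial j}|}.$$
Given everything except $g_j$, the term $\zeta_j$ is centered Gaussian with standard deviation at most $\|X_{\partial j\setminus T}A\|$. Hence $\max_j|\zeta_j|\le\tau$ w.h.p. It remains to show that $\min_j\mu_j/\tau\to\infty$ in probability.

In the three cases of the theorem, define $J$ to be, respectively,
$$\min(n\theta,\,mn\theta^2),\qquad \min(d\theta,\,\rho md\theta^2),\qquad \rho mn\theta^2.$$
In each case $J\gg\log p$. The ratio $J/(\rho m\theta)$ is at least $c\min(p/m,n\theta)$, $\min(p/m,d\theta)$ and $n\theta$, respectively. Therefore $J\gg\tau^2$.

**Step 3: the direct template.** W.h.p., $\nu_j=|\partial j\cap S|\ge\rho m/6$ for all $j\in T$. Given $z$ and $\Omega$, the variable $\mu_j$ is Gaussian with mean $\sqrt{\nu_j}\,\theta a|z|^2$ and variance at most $\theta a^2|z|^2$. Since $|z|^2/n\to1$, w.h.p.
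$$\min_j\mu_j\ge c\sqrt J-C\sqrt{\theta\log p}.$$
This proves case 3.

**Step 4: the other templates.** Restrict $w$ to $\mathcal G^c$, and write $X=X_{\mathcal G^c}$. W.h.p.,
$$\|w\|_\infty\le C\sqrt{\log p},\qquad |Fw|^2\ge cp.$$
The second bound is immediate for $F=I$, and is Lemma 2 for the spectral template.

Condition on $z$, $X$ and the graph on $\mathcal G^c$. The summands of $y$ are independent, with mean $\rho\sqrt\theta\,w$ and covariance
$$\rho^2XA\Gamma AX^T+\rho(1-\rho)\operatorname{diag}\big(x_k^TA\Gamma Ax_k+\theta w_k^2\big).$$
W.h.p. this matrix is at most $C\rho I$, because $\rho\|XA\|^2\le Cd/n$. With $M=\rho|S|\ge\rho m/3$, Chebyshev's inequality gives
$$\langle Fy,w\rangle=M\sqrt\theta\,|Fw|^2+O_P\big(\sqrt M\,|Fw|\big),$$
$$|Fy|\le M\sqrt\theta\,|Fw|+O_P\big(\sqrt{M\operatorname{rank}F}\big).$$
The first error term is negligible, since $M\theta|Fw|^2\ge c\,md\theta\to\infty$. Thus $\eta=\langle t^\circ,w\rangle/p$ is positive w.h.p., and
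$$d\theta\,\eta^2=\rho\theta\,\frac{\langle Fy,w\rangle^2}{|Fy|^2}\ge\frac1{O_P(1)}\min\Big(d\theta,\ \frac{md^2\theta^2}{\operatorname{rank}F}\Big)\ge\frac J{O_P(1)}.\tag{1}$$

The truncation changes $\rho\langle t^\circ,w\rangle=d\eta$ by at most
$$\rho\|w\|_\infty\,p\sqrt{\log p/d}\le C\sqrt d\,\log p.$$
For $j\in T$, the indicators $\Omega_{jk}$, $k\in\mathcal G^c$, are independent of $(t,w)$. Also $|t|^2\le p$ and $\|t\|_\infty^2\le d/\log p$. Bernstein's inequality gives, w.h.p. for all $j\in T$,
$$|t_{\partial j}|^2\le Cd,\qquad \sum_{k\in\partial j}t_kw_k\ge d\eta-C\sqrt d\,\log p.$$
By (1), $\sqrt{d\theta}\,\eta/\tau\to\infty$ in probability, while $\sqrt\theta\log p\le\sqrt{\log p}$. Hence $\min_j\mu_j\ge c\sqrt{d\theta}\,\eta$ w.h.p., as required. No entry of $\mathcal G\times\mathcal G$ enters these scores. ∎

### Proof of Theorem 3

**Step 1: a membership test.** Fix an estimator and let $\beta=\mathbb E|\hat{\mathcal G}\cap\mathcal G|/m$. By randomly permuting the genes, we may assume that it is permutation equivariant.

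Apply it to $p-m$ null genes, $m-1$ module genes and a query gene $0$. Answer "yes" if $0\in\hat{\mathcal G}$. If the query belongs to the module, this has probability $\beta$. If the query is null, exchangeability of the null genes bounds the probability by
$$\delta=m/(p-m+1)\le2p^{-c_0}.$$

For the raw data, the relative entropy between these two hypotheses is
$$-\frac n2\log\Big(1-\frac{(m-1)\theta^2}{1+(m-2)\theta}\Big)\le mn\theta^2.$$
Data processing gives $\beta\log(1/\delta)\le mn\theta^2+\log2$. This proves case 1.

**Step 2: competing modules.** For cases 2 and 3, we embed the test in a larger system. Let $L=\lceil n\theta\rceil$, and let the columns $z_1,\dots,z_L$ of $Z$ be independent copies of $z$. Take a set $V_0$ of $p-m$ null genes, a set $V_1$ of $10mL$ further genes, and the query $0$.

Each $j\in V_1\cup\{0\}$ receives an independent uniform label $\ell_j\in[L]$, and
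$$x_j=\sqrt\theta\,z_{\ell_j}+\Gamma^{1/2}g_j.$$
Set $\ell_j=0$ on $V_0$, and put $V=V_0\cup V_1$. Sample each pair with probability $\rho$, except that in case 3 no pair between $0$ and $V_1$ is sampled. The observer sees the graph, the sampled entries and the labels in $V$.

For each $l\in[L]$, run the membership test on $V_0$, the first $m-1$ genes of $V_1$ with label $l$, and the query. Answer "no" if there are too few such genes, which has probability at most $0.1$. Let $\mathcal A$ be the set of labels answered "yes".

If $\ell_0\ne l$, then $x_0$ is standard Gaussian and independent of the other genes used in test $l$. So the query is exactly a null gene for that test. In case 3, omitting the $m-1$ pairs amounts to conditioning on an event of probability at least $1-\rho m\to1$. In both cases,
$$\mathbb P(\ell_0\in\mathcal A)\ge0.9\beta-o(1),\qquad \mathbb E|\mathcal A|\le1+2L\delta.$$

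We have $\rho m\theta\to0$. In case 2 this follows from $\rho m\theta=o(\log p)/(n\theta)$, and in case 3 it is immediate. Binomial tail bounds show that the graph has the following properties w.h.p.

- Every vertex has at most $d_0=(1+\epsilon/2)d+C\log p\le(1-\epsilon/2)d_c$ neighbors in $V_0$.
- Every vertex has at most $d_1=C(\rho mL+\log p)=o(n)$ neighbors in $V_1$.
- Any two vertices have at most $\kappa=C\log p/\log\log p$ common neighbors.

For the last property, the expected number of common neighbors is at most $C\rho n\le Cn^2/p=O(1)$.

Condition on these properties and on $\|Z\|\le3\sqrt n$, which fails with probability at most $e^{-n/2}$. These events are independent of $\ell_0$. Apply data processing to the event $\{\ell_0\in\mathcal A\}$, whose probability under the product of the marginals is $\mathbb E|\mathcal A|/L\le Cp^{-c_0}$. This gives
$$I(\ell_0;\text{observations})\ge\big(0.9\beta-o(1)\big)\,c\log p-\log2.\tag{2}$$
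It suffices to show that the left side is $o(\log p)$, uniformly over fixed graphs with the three properties.

From now on the graph is fixed, and $Z$ has its conditioned law. Given $Z$, the pairs $(\ell_j,x_j)$ are independent. The matrix $M_j=\mathbb E[x_jx_j^T\mid Z]$ equals $I$ for null genes and $\Gamma+\theta ZZ^T/L$ otherwise. Therefore
$$(1-\theta)I\preceq M_j\preceq10I,\qquad \operatorname{tr}(\theta ZZ^T/L)\le9n\theta.\tag{3}$$
The marginal law of each $x_j$ has density at most $1+2e^{-n/2}$ with respect to $N(0,I)$.

**Step 3: adding one gene.** For $P\subset U\subset V$, let $\mathcal F(U,P)$ be generated by $Z$, the labels in $U$, the sampled entries inside $U$, and the vectors $x_i$, $i\in P$.

For $k\in U\setminus P$, let $\Pi$ project on the span of $\{Ax_i:i\in\partial k\cap P\}$. Both $\Pi$ and $\Pi x_k$ are $\mathcal F(U,P)$-measurable. We measure the information about the remaining component by
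$$Q(k,U,P)=\mathbb E\,\mathrm{KL}\Big(\operatorname{Law}\big((I-\Pi)x_k\mid\mathcal F(U,P)\big)\ \Big\|\ \gamma\Big),$$
where $\gamma$ is the standard Gaussian measure on the range of $I-\Pi$.

Now let $j\notin U$, possibly $j=0$. List its neighbors in $U\setminus P$ as $k_1,k_2,\dots$, and put
$$y=(Y_{jk_i})_i,\qquad P_i=P\cup\{k_1,\dots,k_{i-1}\},\qquad r_i=|\partial k_i\cap P_i|.$$
Writing $h$ for differential entropy, define
$$\Delta(j,U,P)=\sum_ih(Y_{jk_i})-h\big(y\mid\mathcal F(U,P),x_j\big).$$
We claim that always
$$\Delta(j,U,P)\le Cn,\tag{4}$$
and that, if all $r_i\le\log^3p$,
$$\Delta(j,U,P)\le\sum_i\Big[\frac{C(r_i+1)}n+C\theta\,\mathbf 1_{k_i\in V_1}+\omega_j\,Q(k_i,U,P_i)\Big].\tag{5}$$
Here $\omega_j=(1+o(1))/d_c$ for null $j$, and $\omega_j=C/n$ otherwise.

By the chain rule, and because conditioning reduces entropy,
$$h\big(y\mid\mathcal F(U,P),x_j\big)\ge\sum_ih\big(Y_{jk_i}\mid\mathcal F(U,P_i),x_j\big).$$
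Fix $k=k_i$ and put $\xi=Ax_j$. By (3),
$$\mathbb EY_{jk}^2=\mathbb E\,\xi^TM_k\xi\le1+C/n+C\theta\,\mathbf 1_{k\in V_1}.$$
The Gaussian maximum entropy bound then gives
$$h(Y_{jk})\le\tfrac12\log(2\pi e)+C/n+C\theta\,\mathbf 1_{k\in V_1}.\tag{6}$$

To prove (4), condition further on all vectors in $U$ except $x_k$. Then $x_k$ is a Gaussian vector with covariance at least $(1-\theta)I$, conditioned on at most $d_0+d_1\le(1-\epsilon/4)d_c$ linear constraints. The conditional variance of $\xi^Tx_k$ is at least $(1-\theta)|(I-\Pi')\xi|^2$, where $\Pi'$ projects on the span of the constraint vectors. By Lemma 4(c), the conditional entropy is at least $-C$. Summing over at most $2n$ neighbors proves (4). It also shows that all entropies used here are finite.

To prove (5), let $\Pi$ be the projection associated with $(k,U,P_i)$. Set $q=|(I-\Pi)\xi|^2$ and $u=(I-\Pi)\xi/\sqrt q$. Then
$$Y_{jk}=\xi^T\Pi x_k+\sqrt q\,u^Tx_k,$$
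and the first term is known given $\mathcal F(U,P_i)$ and $x_j$. Consequently
$$h\big(Y_{jk}\mid\mathcal F(U,P_i),x_j\big)=\tfrac12\mathbb E\log q+\tfrac12\log(2\pi)+\tfrac12\mathbb E(u^Tx_k)^2-\mathbb E\,\mathrm{KL}\big(\nu\,\|\,N(0,1)\big),$$
where $\nu$ is the conditional law of $u^Tx_k$. We bound the three nonconstant terms.

- Lemma 4(c) gives $\mathbb E\log q\ge-C(r_i+1)/n$.
- Given $Z$, the vectors $u$ and $x_k$ are independent. Hence $\mathbb E(u^Tx_k)^2\ge1-\theta\,\mathbf 1_{k\in V_1}$.
- Given $\mathcal F(U,P_i)$, the vector $x_j$ is independent of $x_k$ and has the same law as given $Z$ alone. Lemmas 3 and 4(b) therefore bound the expected relative entropy by $\omega_jQ(k,U,P_i)$.

Subtracting from (6) proves (5).

**Step 4: the recursion.** Let $j\in U\setminus P$, with associated projection $\Pi$. Let $y$ consist of its sampled entries to $U\setminus(P\cup\{j\})$, and put
$$\mathcal F'=\mathcal F(U\setminus\{j\},P)\vee\sigma(\ell_j,\Pi x_j).$$
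Then $\mathcal F(U,P)=\mathcal F'\vee\sigma(y)$, so
$$Q(j,U,P)=\mathbb E\,\mathrm{KL}\Big(\operatorname{Law}\big((I-\Pi)x_j\mid\mathcal F'\big)\,\Big\|\,\gamma\Big)+I(x_j;y\mid\mathcal F').$$
By the chain rule, the first term is at most $\mathbb E\,\mathrm{KL}(\operatorname{Law}(x_j\mid Z,\ell_j)\,\|\,N(0,I))$. This is zero on $V_0$ and at most $Cn\theta$ on $V_1$.

For the second term, use $h(y\mid\mathcal F')\le\sum_ih(Y_{jk_i})$, and note that $\ell_j$ adds nothing about $y$ once $Z$ and $x_j$ are given. We obtain
$$Q(j,U,P)\le Cn\theta\,\mathbf 1_{j\in V_1}+\Delta(j,U\setminus\{j\},P).\tag{7}$$
In particular, $Q\le Cn$ always, by (4).

Say that $(U,P)$ has *depth $s$* if $P$ is covered by the neighborhoods of at most $s$ vertices outside $U$. Each vertex of $U$ then has at most $s\kappa$ neighbors in $P$. The pairs $(U\setminus\{j\},P_i)$ arising from (7) and (5) have depth $s+1$.

For $b\in\{0,1\}$, let $Q_b^s$ be the maximum of $Q(j,U,P)$ over pairs of depth $s$ and genes $j\in V_b\cap(U\setminus P)$. Put
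$$R_s=d_0Q_0^s+d_1Q_1^s,\qquad e_s=s\kappa+\theta d_1.$$
For $s<s_*=\lfloor\log^2p\rfloor$, inequalities (5) and (7) give
$$Q_0^s\le Ce_{s+1}+\frac{1+o(1)}{d_c}R_{s+1},\qquad Q_1^s\le Cn\theta+Ce_{s+1}+\frac CnR_{s+1}.$$
Since $d_0\le(1-\epsilon/2)d_c$ and $d_1=o(n)$,
$$R_s\le Cn\,e_{s+1}+(1-\epsilon/4)R_{s+1}.$$
We also have $R_{s_*}\le Cn^2$ and $(1-\epsilon/4)^{s_*-2}n^2\to0$. Iterating gives
$$\max(R_1,R_2)\le Cn(\kappa+\theta d_1),\qquad Q_0^1\le C(\kappa+\theta d_1).\tag{8}$$

**Step 5: the query.** The label $\ell_0$ is independent of $\mathcal F(V,\emptyset)$. Hence, with $y$ the sampled entries of the query,
$$I(\ell_0;\text{observations})\le I\big(\ell_0,x_0;\,y\mid\mathcal F(V,\emptyset)\big)\le\Delta(0,V,\emptyset).$$
All pairs $(V,P_i)$ in (5) have depth one. Moreover $\theta d_1\le C(\rho mn\theta^2+1)$.

In case 2, (5) and (8) give
$$\Delta(0,V,\emptyset)\le C(\kappa+\rho mn\theta^2)=o(\log p).$$
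In case 3, the query has at most $d_0$ neighbors, and all are null. Therefore
$$\Delta(0,V,\emptyset)\le\frac{Cd_0}n\big(\kappa+Q_0^1\big)\le C\big(\kappa+\rho md\theta^2+\rho m\theta^2\log p\big)=o(\log p).$$
By (2), $\beta\to0$ uniformly over estimators. ∎

### Auxiliary lemmas

**Lemma 1 (Benaych-Georges, Bordenave and Knowles; Götze, Naumov and Tikhomirov).** Let $\Xi$ be a symmetric matrix of order $p'\sim p$, with independent centered entries on and above the diagonal. Suppose that
$$\max_i\Big|\sum_j\mathbb E\Xi_{ij}^2-1\Big|\to0,\qquad \mathbb E\Xi_{ij}^2\le\frac{C\log p}p,\qquad |\Xi_{ij}|\le\frac1{\log p}.$$
Then $\|\Xi\|\le2+o_P(1)$, and the empirical spectral distribution of $\Xi$ converges in probability to the semicircle law.

The norm bound follows from Theorem 2.6 and inequality (2.4) of the first reference, after rescaling by $1+o(1)$. Theorem 1.2 of the second gives convergence of the expected spectral distribution. The usual bounded-difference inequality for the Stieltjes transform gives convergence in probability.

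**Lemma 2.** In case 1 of Theorem 2, with $H=\mathcal G$ and $w$ restricted to $\mathcal G^c$,
$$|Fw|^2/|w|^2\ge\epsilon/(1+\epsilon)-o_P(1).$$

*Proof.* Restrict all matrices to $\mathcal G^c$, and put $W=(\Omega\circ Y)/\sqrt d$. The vector $z$ is independent of $X=X_{\mathcal G^c}$. By rotating the first $n_1$ coordinates, we may assume that $w$ is a multiple of the first column $g$ of $X$.

Let $\Xi_{jk}=(\Omega_{jk}-\rho)Y_{jk}/\sqrt d$ for $j\ne k$, and $\Xi_{jj}=0$. W.h.p.,
$$\max_{j\ne k}|Y_{jk}|\le C\sqrt{\log p},\qquad \max_j\Big|p^{-1}\sum_{k\ne j}Y_{jk}^2-1\Big|=o(1).$$
Since $\rho\to0$ and $d\ge p^{c_0}$, Lemma 1 applies conditionally on $X$. The diagonal of $\rho XAX^T/\sqrt d$ is $O_P(\rho)$, so in spectral norm
$$W=\Xi+\rho XAX^T/\sqrt d+o_P(1).$$
The middle term has at most $n_1$ positive eigenvalues, and its rank is $o(p)$. Hence the $(n_1+1)$th largest eigenvalue of $W$ is at most $2+o_P(1)$. Also, the spectral distribution of $W$ tends to the semicircle law.

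We now use the standard rank-one resolvent calculation (Benaych-Georges and Nadakuditi, 2011). Write $W=W'+a\,\Omega\circ gg^T/\sqrt d$, where $W'$ is independent of $g$. Lemma 1 gives $\|\Omega-\rho\mathbf 1\mathbf 1^T\|\le C\sqrt d$ w.h.p., and $a\|g\|_\infty^2\to0$ in probability. Thus, in spectral norm,
$$W=W'+\lambda\,gg^T/p+o_P(1),\qquad \lambda=a\sqrt d=\sqrt{1+\epsilon}.$$
In particular, $W'$ also has the semicircle limit. Let $\mathsf s$ be the Stieltjes transform of that law. For $\operatorname{Im}\zeta>0$, independence gives $g^T(W'-\zeta)^{-1}g/p\to\mathsf s(\zeta)$ in probability. By the Sherman–Morrison formula,
$$g^T(W-\zeta)^{-1}g/p\to\frac{\mathsf s(\zeta)}{1+\lambda\mathsf s(\zeta)}.$$
The limit is the Stieltjes transform of a probability measure with an atom of mass $1-\lambda^{-2}$ at $\lambda+\lambda^{-1}>2$. W.h.p., all eigenvalues of $W$ near this atom are among its $n_1$ largest. The claim follows from weak convergence of the spectral measure at $g/|g|$. ∎

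**Lemma 3 (Entropic Brascamp–Lieb inequality; Carlen and Cordero-Erausquin).** Let $\mu$ be a probability measure on a Euclidean space with standard Gaussian measure $\gamma$. For a unit vector $u$, let $\mu_u$ be the image of $\mu$ under $x\mapsto u^Tx$. For any random unit vector $u$,
$$\mathbb E\,\mathrm{KL}\big(\mu_u\,\|\,N(0,1)\big)\le\|\mathbb Euu^T\|\ \mathrm{KL}(\mu\,\|\,\gamma).$$

*Proof.* We recall the semigroup argument. Assume that the right side is finite, and let $f_s\gamma$ be the Ornstein–Uhlenbeck evolution of $\mu$. Then
$$\mathrm{KL}(\mu\,\|\,\gamma)=\int_0^\infty\!\!\int|\nabla\log f_s|^2f_s\,d\gamma\,ds.$$
The marginal along $u$ follows the one-dimensional evolution. Its relative score is the conditional expectation of $u^T\nabla\log f_s$ given $u^Tx$. Its relative Fisher information is therefore at most $\int(u^T\nabla\log f_s)^2f_s\,d\gamma$. Average over $u$ and integrate over $s$. ∎

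**Lemma 4.** In the system of Step 2 of the proof of Theorem 3, let $\xi=Ax_j$. Let $\Pi$ be an orthogonal projection of rank at most $r\le(1-\epsilon/4)d_c$, independent of $(\ell_j,x_j)$ given $Z$. Put $q=|(I-\Pi)\xi|^2$ and $u=(I-\Pi)\xi/\sqrt q$. For large $p$, the following hold.

(a) $\mathbb E[q^{-4}\mid Z,\Pi,\ell_j]\le C$.

(b) $\|\mathbb E[uu^T\mid Z,\Pi]\|\le C/n$. If $j$ is null and $r\le\log^3p$, the bound improves to $(1+o(1))/d_c$.

(c) $\mathbb E\log q\ge-C(r+1)/n$.

*Proof.* (a) Conditionally, $(I-\Pi)\xi$ is Gaussian. Its covariance has eigenvalues $\sigma_i\le a^2$, with
$$\sum_i\sigma_i\ge(1-\theta)(1-ra^2)\ge\epsilon/8.$$
By Anderson's inequality, removing the mean can only increase the negative moments of $q$. For $q=\sum_i\sigma_i\chi_i^2$ with independent standard Gaussian $\chi_i$, integration by parts gives
$$\mathbb Eq^{1-s}=\sum_i\sigma_i\,\mathbb E\big[q^{-s}-2s\sigma_i\chi_i^2q^{-s-1}\big]\ge\Big(\sum_i\sigma_i-2sa^2\Big)\mathbb Eq^{-s}.\tag{9}$$
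Apply this for $s=1,\dots,4$.

(b) Any Gaussian variable $G$ satisfies $\mathbb EG^4\le3(\mathbb EG^2)^2$. Let $|v|\le1$. Apply Cauchy–Schwarz and (a) given the label, and then average over the label. By (3),
$$\mathbb E\big[(v^T\xi)^2/q\mid Z,\Pi\big]\le C\,v^TAM_jAv\le C/n.\tag{10}$$
Taking $v$ in the range of $I-\Pi$ proves the first bound.

For null $j$ and $r\le\log^3p$, the quadratic form $q$ has conditional mean in $[1-ra^2,1]$ and conditional variance at most $2a^2$. Thus $q\to1$ in $L^4$, uniformly in $\Pi$. By (a), $1/q\to1$ in $L^2$. The left side of (10) is then at most
$$a^2+\sqrt3\,a^2\|1/q-1\|_{L^2}=(1+o(1))/d_c.$$

(c) We have
$$\log q=\log|\xi|^2-\log\big(1+|\Pi\xi|^2/q\big)\ge1-|\xi|^{-2}-|\Pi\xi|^2/q.$$
Summing (10) over an orthonormal basis of the range of $\Pi$ bounds the mean of the last term by $Cr/n$. Finally, (9) and the bound on the marginal density of $x_j$ give
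$$\mathbb E|\xi|^{-2}\le\frac{1+2e^{-n/2}}{1-2a^2}\le1+\frac Cn.\qquad∎$$
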